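\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}

\title{Unconditional Round--Space Trade-offs for\\ Parallel Layering and Coloring of Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grunau, Latypov, Maus, Pai and Uitto [DISC'23] compute an $H$-decomposition and a $3$-coloring of a forest in $O(\log\log n)$ rounds of massively parallel computation (\mpc) with local space $S=n^\delta$. We ask how far $S$ can be lowered. Our lower bounds use no conjecture and no component stability, and they allow any number of machines. They treat $S$ as a hard limit, to be respected on every input and for every random string.

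Computing an $H$-decomposition takes $\Omega(\log_S n)$ rounds. This holds with randomization, with any number of layers, and on rooted forests of maximum degree $21$. Coloring forests of sufficiently large constant degree with a constant number of colors takes $\Omega(\log_S n)$ rounds deterministically and $\Omega((\log_S n)^{1/4})$ rounds with randomization. The two $\Omega(\log_S n)$ bounds are tight up to an additive $O(\log\log S)$. They show that $O(\log\log n)$ rounds require $S\ge n^{\Omega(1/\log\log n)}$.

Randomized coloring can beat $\log_S n$. For $S\ge 2^{(\log n)^{2/5}}$ and with one machine per node, we $3$-color constant-degree forests in $O(\sqrt{\log_S n}\cdot\log\log n)$ rounds.
\end{abstract}

\section{Introduction}

Several papers have brought the \mpc complexity of symmetry breaking on forests down to $O(\log\log n)$ rounds \cite{BFU21,GGJ20,GLMPU23}. The $3$-coloring algorithm of Grunau, Latypov, Maus, Pai and Uitto \cite{GLMPU23} leaves little to improve. It is deterministic and uses linear global space. Under the 1 vs 2 cycle conjecture, no component-stable algorithm is faster. The one resource for which that paper offers no lower bound is the local space, which it takes to be polynomial in $n$. We show that almost polynomial local space is necessary, even when all degrees are bounded by a constant.

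\begin{theorem}\label{thm:col}
For every constant $q\ge3$ there is a $\Delta=O(q^2)$ such that $q$-coloring forests of maximum degree $\Delta$, with a hard limit $S$ on the local space, requires
\begin{enumerate}
\item[(i)] $\Omega(\log_S n)$ rounds for deterministic \mpc algorithms, and
\item[(ii)] $\Omega((\log_S n)^{1/4})$ rounds for randomized \mpc algorithms with success probability $1/2$.
\end{enumerate}
\end{theorem}

A runtime of $O(\log\log n)$ therefore needs $S\ge n^{\Omega(1/\log\log n)}$ deterministically, and $S\ge n^{\Omega(1/(\log\log n)^4)}$ with randomization. The bounds do not come from neighborhoods that are too large to read. On the same forests, the other two problems of \cite{GLMPU23}, maximal independent set and maximal matching, can be solved in $O(\log^* n)$ rounds with constant local space \cite{GPS88}.

\subsection{\mpc Model with Small Local Space}\label{sec:model}

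The input is a forest on the node set $[n]$ with maximum degree at most a constant $\Delta$. There are finitely many machines, each with $S$ words of memory, where $\Delta<S\le n$. In each of $R\ge1$ rounds, a machine sends at most $S$ words and receives at most $S$ words.

Every node has a \emph{home machine}, fixed in advance, which starts with the node's neighbor list and must know the node's output at the end. A machine is home to at most $S/(\Delta+1)$ nodes. An algorithm that accepts an arbitrary placement of the input, as in \cite{GLMPU23}, accepts this one.

A randomized algorithm may use a shared random string, the \emph{seed}. Its output may be wrong for some seeds. By a \emph{hard limit} we mean that the bounds $R$ and $S$ hold for every seed and every forest of maximum degree $\Delta$. Thus a randomized algorithm is a distribution over deterministic ones, as in \cite{RVW18}. Nothing is required on other graphs.

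\subsection{Our Technical Contribution}

An \emph{$H$-decomposition} \cite{BE10} gives each node an integer layer so that every node has at most two neighbors whose layer is at least its own. The main technical theorem of \cite{GLMPU23} computes one with $O(\log n)$ layers and an additional strictness property. Our main lower bound applies to a much weaker task.

\begin{theorem}\label{thm:H}
Every randomized \mpc algorithm with a hard limit $S$ on the local space that computes an $H$-decomposition of forests of maximum degree $21$ with probability $1/2$ takes $\Omega(\log_S n)$ rounds. This holds even if the number of layers is unrestricted and the forest is given rooted.
\end{theorem}

Rooted forests of constant degree can be $3$-colored in $O(\log^*n)$ rounds with constant local space \cite{GPS88}. So the decomposition can be far more expensive than the coloring it is used for.

Theorems~\ref{thm:col}(i) and~\ref{thm:H} are matched by a standard simulation (Observation~\ref{obs:upper}), which takes $O(\log_S n+\log\log S)$ rounds with one machine per node. For these two tasks, on constant-degree forests and with unrestricted global space, the least local space that permits $O(\log\log n)$ rounds is thus $n^{\Theta(1/\log\log n)}$. We also show that Theorem~\ref{thm:col}(i) does not extend to randomized algorithms.

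\begin{theorem}\label{thm:up}
Let $\Delta$ be constant and $2^{(\log n)^{2/5}}\le S\le n$. With $n$ machines, a hard limit $S$ on the local space and private randomness, forests of maximum degree $\Delta$ can be $3$-colored with high probability in $O(\sqrt{\log_S n}\cdot\log\log n)$ rounds.
\end{theorem}

For example, let $S=2^{\sqrt{\log n}}$ and let $\Delta$ be a large constant. Randomized $3$-coloring then takes $O((\log n)^{1/4}\log\log n)$ rounds. Any algorithm that is deterministic, or that computes an $H$-decomposition, takes $\Omega(\sqrt{\log n})$ rounds. We leave open the gap between the exponents $1/4$ and $1/2$ for randomized coloring.

\subsection{Our Method in a Nutshell}

A fast algorithm is insensitive in two ways. Among many disjoint additions to the input, few change the output of a given node. Deleting one edge changes the outputs of few nodes. Layering a rooted tree by height violates the first property, and layering it by negative depth violates the second. We show that every layering violates one of them.

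Take a complete tree, select a $4$-ary subtree of it, and hang new complete trees below the leaves of the subtree. There are polynomially many disjoint ways to do this, so the root usually keeps its layer. In an $H$-decomposition, polynomially many of the new roots must lie in lower layers than the old root. Deleting the edge above the old root cannot change all of these layers. We can therefore discard the top of the instance and regrow it at the bottom, and the smallest layer of a new root goes down. A symmetry argument shows that such a descent cannot be almost certain.

For coloring, we turn the algorithm into a strategy that explores the forest by reading neighbor lists. We run this strategy on a graph of large girth and large chromatic number, where it must make mistakes. For a deterministic algorithm, the explored part is already a bad input. For a randomized algorithm, the bad input has to be chosen before the seed. We achieve this by hiding the graph among finite decoy trees, so that the strategy cannot travel far.

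The algorithm of Theorem~\ref{thm:up} uses no layers. It computes a fractional orientation from node weights, which it improves by sampling random walks.

\subsection{Further Related Work}

\subparagraph*{Conditional Lower Bounds.}
The lifting theorems of \cite{GKU19,CDP21} turn a lower bound of $T$ rounds in the \local model into a conditional bound of $\Omega(\log T)$ rounds for component-stable \mpc algorithms. Our problems have \local complexity $O(\log n)$, so lifting stops at $\Omega(\log\log n)$. Those bounds are stronger than ours when $S=n^\delta$, and ours become stronger as $S$ decreases.

\subparagraph*{Unconditional Lower Bounds.}
Roughgarden, Vassilvitskii and Wang \cite{RVW18} represent \mpc computations by polynomials and obtain $\Omega(\log_S n)$ rounds for connectivity. Lemma~\ref{lem:deg} is their argument. Charikar, Ma and Tan \cite{CMT20} use query complexity to extend the bound to the 1 vs 2 cycle problem. Both problems are global. We know of no earlier bound of this kind for coloring or layering constant-degree forests.

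\subparagraph*{Probe Complexity.}
Brandt, Grunau and Rozho\v{n} \cite{BGR21} prove that deterministically coloring bounded-degree trees needs $\Theta(n)$ probes when the probed region must be connected. They combine Linial's high-girth argument \cite{Lin92} with random identifiers, and the last step of our proof of Theorem~\ref{thm:col}(i) follows them. Random identifiers were used to neutralize non-local probes in \cite{GHLMS16}. Mitrovi\'c, Rubinfeld and Singhal \cite{MRS24} prove a randomized probe lower bound for orienting forests of polynomial degree.

\subsection{Outline}
Section~\ref{sec:sens} establishes the two kinds of insensitivity. Section~\ref{sec:H} proves Theorem~\ref{thm:H}. Section~\ref{sec:col} proves Theorem~\ref{thm:col} from two simulation lemmas, whose proofs appear in Section~\ref{sec:sim}. Section~\ref{sec:up} contains the upper bounds.

\section{Preliminaries and Notation}

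Throughout, $n$ is sufficiently large, and hidden constants may depend on $\Delta$ and $q$. We identify a forest on $[n]$ with its edge set and call it \emph{legal} if its maximum degree is at most $\Delta$. For rooted inputs, edges are directed from child to parent. In both cases, every subset of a legal forest is legal.

In a \emph{randomly labeled} graph, the nodes have independent uniform labels from $[n]$. If the graph is a forest and the labels are distinct, we regard it as an input in which all unused labels are isolated nodes.

The \emph{history} of a machine consists of its input and all messages it has received, together with their rounds and senders. In the lower bounds the seed is fixed unless stated otherwise, so a machine's history determines its next messages and its outputs. We write
\[K=(2S+1)^{R+1}.\]
To prove $R=\Omega(\log_S n)$, it suffices to prove $K\ge n^{\Omega(1)}$.

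Let $\phi$ be a function on a finite family of sets that is closed under taking subsets. By M\"obius inversion, there are unique coefficients with $\phi(X)=\sum_{A\subseteq X}c_A$. The \emph{degree} of $\phi$ is the largest $|A|$ with $c_A\ne0$. Equivalently, it is the least degree of a polynomial in the membership indicators that agrees with $\phi$ on the family.

\begin{fact}[\cite{NS94}]\label{f:ns}
If $\phi\colon\{0,1\}^t\to\{0,1\}$ has degree $k$, then at every input at most $2k^2$ single-bit flips change its value.
\end{fact}

\begin{fact}[\cite{LPS88}]\label{f:lps}
For every prime $p\equiv1\pmod4$ there are $(p+1)$-regular graphs of arbitrarily large girth in which all adjacency eigenvalues but the largest have absolute value at most $2\sqrt p$.
\end{fact}

\section{Insensitivity of \mpc Algorithms}\label{sec:sens}

The lemmas of this section hold for both rooted and unrooted inputs.

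\begin{lemma}\label{lem:deg}
Every real function of the history of one machine has degree at most $K$ on the legal forests.
\end{lemma}
\begin{proof}
We show by induction that the degree after $j$ rounds is at most $(S+1)^{j+1}$. Initially, the history is a set of at most $S$ edges, so the degree is at most $S$.

After round $j\ge1$, the history is a set of at most $S+1$ items, namely the previous history and the pairs (sender, message). By M\"obius inversion, any function of this set is a polynomial of degree at most $S+1$ in the indicators of the items. Each indicator is a function of one machine's history after round $j-1$.
\end{proof}

\begin{lemma}[Many Additions]\label{lem:in}
Let $F,E_1,\dots,E_t$ be pairwise disjoint edge sets with a legal union. For every machine, there are at most $2K^2$ indices $i$ such that its history on $F\cup E_i$ differs from its history on $F$.
\end{lemma}
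\begin{proof}
For $y\in\{0,1\}^t$, let $\phi(y)$ indicate that the history on $F\cup\bigcup_{y_i=1}E_i$ differs from that on $F$. All these inputs are legal, so $\phi$ has degree at most $K$. Apply Fact~\ref{f:ns} at $y=0$.
\end{proof}

\begin{lemma}[One Deletion]\label{lem:out}
Deleting one edge of a legal forest changes the outputs of at most $K$ nodes.
\end{lemma}
\begin{proof}
Initially, at most two machines have different histories in the two executions. Another machine can join them only if one of them sends it a message in one of the executions. So their number grows by a factor of at most $2S+1$ per round. In the end they are home to at most $2S(2S+1)^R\le K$ nodes.
\end{proof}

Lemma~\ref{lem:in} also shows that small components rarely influence each other. This replaces component stability in our proofs.

\begin{lemma}[Separate Components]\label{lem:sep}
Suppose $K\le n^{1/100}$. Let $F$ and $F'$ be independently randomly labeled forests of maximum degree at most $\Delta$, with at most $n^{1/20}$ nodes each. With probability at least $1-n^{-1/10}$, all labels are distinct and every node of $F$ has the same output on $F\cup F'$ as on $F$.
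\end{lemma}
\begin{proof}
Draw $t=\lfloor n^{1/4}\rfloor$ independent labelings of $F'$. With probability $1-O(n^{-2/5})$, all labels in $F$ and in the $t$ copies are distinct. By Lemma~\ref{lem:in}, at most $2K^2n^{1/20}$ copies then change an output in $F$. By symmetry, the first copy is among them with probability $O(n^{-0.18})$.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
Suppose $K\le n^{1/100}$. Fix a distribution of trees with maximum degree at most $\Delta$ and at most $n^{1/100}$ nodes, and label a sample randomly. Suppose that for every seed, with probability at least $n^{-1/100}$, the labels are distinct and the output on the tree is not a proper coloring (respectively, not an $H$-decomposition). Then on some legal input the algorithm fails with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Fix the seed and take $t=\lfloor n^{1/50}\rfloor$ independent samples. With probability $1-o(1)$, the algorithm fails on one of them when given that sample alone. Apply Lemma~\ref{lem:sep} to each sample and the union of the others. With probability at least $1-tn^{-1/10}$, the union of all samples is legal and every sample keeps its outputs. The distribution of the union does not depend on the seed, so averaging gives the claim.
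\end{proof}

\section{Lower Bound for $H$-decompositions}\label{sec:H}

We first construct the instances. We then show that a correct algorithm almost always produces a certain descent of layers, and that no algorithm can do so.

Let $D$ be the largest integer with $20^{D+1}\le n^{1/1000}$, and let $N=4^{D+1}$.

\begin{definition}[Blocks and Extensions]
A \emph{block} is a labeled complete rooted $20$-ary tree of depth $D$, in which the children of each inner node are divided into five groups of four. A word in $[5]^D$ selects a $4$-ary subtree with the same root, whose nodes at depth $j$ lie in the group named by the $j$-th letter.

An \emph{extension} $X$ consists of a word and $N$ blocks. For a block $B$, the tree $B+X$ is obtained by giving each of the $4^D$ selected leaves of $B$ four of these blocks as child subtrees, in a fixed order. The roots of the $N$ blocks are the \emph{feet} of $B+X$.
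\end{definition}

All these trees have maximum degree $21$. Different words select disjoint sets of leaves.

\begin{observation}\label{obs:feet}
In every $H$-decomposition of a forest containing $B+X$, at least $2^{D+1}$ feet of $B+X$ have a smaller layer than the root of $B$.
\end{observation}
\begin{proof}
The feet are the leaves of a complete $4$-ary tree of depth $D+1$. Each inner node of this tree has at least two children of strictly smaller layer.
\end{proof}

Let $\mu(B,X)$ be the smallest layer that the algorithm gives to a foot on input $B+X$. Set $\mu(B,X)=\infty$ if the labels are not distinct.

Sample a block $B$ and two extensions $X,X'$, with all words and labels independent and uniform. Let $B_1,\dots,B_N$ be the blocks of $X$. Let $T_i$ be the tree obtained from $B+X$ by replacing $B_i$ with $B_i+X'$. Let $i^*$ be the first index whose foot attains $\mu(B,X)$, with $i^*=1$ if $\mu(B,X)=\infty$. We say that there is a \emph{descent} if
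\[\mu(B_{i^*},X')<\mu(B,X).\]

\begin{lemma}\label{lem:descent}
Suppose $K\le(5/4)^{D/4}$. Except with probability $o(1/N)$, all labels are distinct, and either there is a descent or the output on $T_{i^*}$ is not an $H$-decomposition.
\end{lemma}
\begin{proof}
Two labels coincide with probability $O(n^{-0.9})=o(1/N)$. We exclude two further events.

The first is that the root of $B_{i^*}$ has different layers on $B+X$ and on $T_{i^*}$. To sample $X'$, draw an independent extension for each of the $5^D$ words, and then choose one uniformly. Except with probability $O(n^{-0.9})$, all labels are distinct, and attaching all these extensions to $B_{i^*}$ at once gives a legal forest. By Lemma~\ref{lem:in}, the chosen one then changes the layer with probability at most $2K^2/5^D=o(1/N)$.

Deleting the edge above the root of $B_i$ splits $T_i$ into $B_i+X'$ and a second tree. For fixed $i$, the two trees are labeled independently. The second event is that, for some $i$, removing the second tree changes an output in $B_i+X'$. By Lemma~\ref{lem:sep}, its probability is at most $Nn^{-1/10}=o(1/N)$.

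Suppose that none of these events occurs and that the output on $T_{i^*}$ is an $H$-decomposition. On this input, the root of $B_{i^*}$ has layer $\mu(B,X)$. By Observation~\ref{obs:feet}, at least $2^{D+1}>K$ feet of $B_{i^*}+X'$ have smaller layers. By Lemma~\ref{lem:out}, one of them keeps its layer when we delete the edge above $B_{i^*}$. It also keeps its layer when we remove the second tree. Hence there is a descent.
\end{proof}

\begin{lemma}\label{lem:nodescent}
With probability at least $1/(32N)$, there is no descent.
\end{lemma}
\begin{proof}
For a fixed block $B$, let $\nu(B)$ be a median of $\mu(B,X)$ over the choice of $X$. Thus each of $\mu(B,X)\le\nu(B)$ and $\mu(B,X)\ge\nu(B)$ has probability at least $1/2$. Let $\theta$ be the least value with $\Pr[\nu(B)\le\theta]\ge1/(4N)$, where now $B$ is random. Then $\Pr[\nu(B)<\theta]<1/(4N)$.

Condition on a block $B$ with $\nu(B)\le\theta$. With probability at least $1/2$ we have $\mu(B,X)\le\theta$. Each $B_i$ is a fresh random block, so the probability that some $\nu(B_i)$ is below $\theta$ is at most $1/4$. With probability at least $1/4$, therefore,
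\[\mu(B,X)\le\theta\le\nu(B_{i^*}).\]
Condition on such an $X$ as well. Since $X'$ is independent of $B$ and $X$, we have $\mu(B_{i^*},X')\ge\nu(B_{i^*})$ with probability at least $1/2$. The product of the three probabilities is at least $1/(32N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H}]
Suppose $K\le(5/4)^{D/4}$. By Lemmas~\ref{lem:descent} and~\ref{lem:nodescent}, for every seed, the labels are distinct and the algorithm fails on $T_{i^*}$ with probability at least $1/(64N)$. So for a uniformly random $i$, it fails on $T_i$ with probability at least $1/(64N^2)\ge n^{-1/100}$.

The tree $T_i$ has at most $n^{1/100}$ nodes, and its distribution does not depend on the seed. Lemma~\ref{lem:amp} now contradicts the success probability $1/2$. Hence $K>(5/4)^{D/4}=n^{\Omega(1)}$.
\end{proof}

\section{Lower Bounds for Coloring}\label{sec:col}

From now on, inputs are unrooted. A \emph{strategy} for a node $v$ makes adaptive \emph{probes}, each of which returns the neighbor list of one node. Probes come in \emph{batches}, and the probes of a batch are chosen before any of them is answered. A probe is \emph{far} if its node is not $v$ and has not appeared in an answer to an earlier batch. We use the following two lemmas as black boxes and prove them in Section~\ref{sec:sim}.

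\begin{lemma}[Few Probes]\label{lem:few}
For each node $v$ there is a strategy that probes $v$ first, makes at most $4K^4+1$ probes, and returns the output of $v$ on every legal input on which all its far probes hit isolated nodes.
\end{lemma}

\begin{lemma}[Few Batches]\label{lem:batch}
For each node $v$ there is a strategy that makes at most $(10K^4)^{R+1}$ probes in at most $2^R$ batches and returns the output of $v$ on every legal input.
\end{lemma}

Fix $\Delta\ge256q^2$ with $\Delta=O(q^2)$ such that $\Delta-1$ is a prime congruent to $1$ modulo $4$. Let $G=(V,E)$ be a $\Delta$-regular graph from Fact~\ref{f:lps}. Its size is unrelated to $n$, and we take its girth so large that all neighborhoods considered below are trees.

\begin{lemma}\label{lem:mono}
Keep each edge of $G$ independently with probability $p\ge1/4$. Then color $V$ with $q$ colors by any random rule, which may depend on the kept edges. Some edge is kept and monochromatic with probability at least $1/(32q)$.
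\end{lemma}
\begin{proof}
By the eigenvalue bound, a set $U\subseteq V$ spans at least $\Delta|U|^2/(2|V|)-\sqrt\Delta\,|U|$ edges. Summing over the color classes, every coloring has at least $(1/q-2/\sqrt\Delta)|E|\ge|E|/(2q)$ monochromatic edges. By a Chernoff bound, fewer than $|E|/(16q)$ of them are kept with probability at most $e^{-|E|/(64q)}\le e^{-2q|V|}$. So with probability at least $1/2$, all $q^{|V|}$ colorings have at least $|E|/(16q)$ kept monochromatic edges. Average over the edges.
\end{proof}

\subparagraph*{Running a Strategy on a Labeled Graph.}
Consider strategies with at most $Q$ probes, and a randomly labeled graph of maximum degree $\Delta$ and girth greater than $2Q+3$. The \emph{run} from a node $x$ executes the strategy for the label of $x$. Initially, only $x$ has been seen. A probe of the label of a node seen before the current batch returns the labels of that node's neighbors, which become seen. Every other probe returns the empty list. If a newly seen node repeats a label that has been seen or probed, the run \emph{aborts} with color $1$.

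A run sees or probes at most $Q'=(\Delta+1)Q+1$ labels, which we say it \emph{mentions}. At any time, the labels of the unseen nodes are independent and uniform. In particular, a run aborts with probability at most $Q'^2/n$. The following is immediate from the definition.

\begin{observation}\label{obs:real}
Suppose a run does not abort. Let $F$ be a subtree of the graph that has distinct labels and contains $x$ and all edges revealed by the run. If no unseen node of $F$ has a mentioned label, then the run is the execution of the strategy on input $F$, and all its far probes hit isolated nodes.
\end{observation}

\subsection{Deterministic Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:col}(i)]
Label $G$ randomly and color each node by its run, using the strategies of Lemma~\ref{lem:few}. By Lemma~\ref{lem:mono} with $p=1$, some edge $uv$ is monochromatic with probability at least $1/(32q)$. Let $F$ be the tree of all edges revealed by the runs from $u$ and $v$.

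Condition on the run from $u$. The run from $v$ sees at most $Q'$ further nodes. The probability that one of them has a label mentioned by the first run is at most $Q'^2/n$. The same holds with $u$ and $v$ exchanged.

So except with probability $4Q'^2/n$, neither run aborts, $F$ has distinct labels, and Observation~\ref{obs:real} applies to both runs. In that case they return the colors of $u$ and $v$ on the legal input $F$, and these colors differ. Hence $4Q'^2/n\ge1/(32q)$, which gives $K=\Omega(n^{1/8})$.
\end{proof}

\subsection{Randomized Algorithms}

The tree $F$ above depends on the seed, so we need a different instance. Let $h=\Theta(\log n)$ be the largest integer with $2\Delta^{h+1}\le n^{1/100}$.

\begin{definition}[Decoy Tree]
In the infinite rooted $(\Delta-1)$-ary tree, give every non-root node $y$ the coins $(y,0),\dots,(y,h-1)$. Each coin is \emph{bad} with probability $1/h$, independently. For every bad coin $(y,j)$, delete all nodes more than $j$ levels below $y$. The remaining tree is the \emph{decoy tree}.
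\end{definition}

To learn whether coin $(y,j)$ is bad, a strategy must first get $j$ levels below $y$. If the coin is bad, it has to start again in another branch. The next lemma shows that these restarts cost many batches.

\begin{lemma}\label{lem:deep}
Let $s=\lceil\sqrt{h\ln(Qh)}\,\rceil$ and suppose $2sR\le h-2$. Consider an exploration of the decoy tree with at most $Q$ probes in at most $2^R$ batches, in which a non-root node can be probed only if its parent was probed in an earlier batch. It probes a node of depth $h$ with probability at most $1/h$.
\end{lemma}
\begin{proof}
We may truncate the tree at depth $h$ and assume that no node is probed twice. When $z$ is probed, reveal the coins $(y,\operatorname{dist}(y,z))$ of all its non-root ancestors $y$, including $z$. These coins determine whether $z$ has children. The \emph{height} of a probed node $y$ is its current largest distance to a probed descendant. The coins $(y,j)$ with $j$ above the height of $y$ are unrevealed.

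Consider a node $u$ of depth greater than $s$, at the end of the batch in which it is probed. Let $x$ be its ancestor at distance $s$, and let $j$ be the height of $x$ at this time. If $j+s<h$, consider the $s^2$ coins $(y,i)$ with $j<i\le j+s$ and $y\ne x$ on the path from $x$ to $u$. All of them are unrevealed, so the probability that none is bad is at most $e^{-s^2/h}\le1/(Qh)$. If one is bad, or if $j+s\ge h$, then
\begin{equation}\label{eq:height}
\text{the height of $u$ never exceeds $j+s$.}
\end{equation}
With probability at least $1-1/h$, this holds for all such $u$. Assume that it does.

Let $\tau(i)$ be the least number of batches that any non-root node takes to reach height $i$ after the batch in which it is probed. Set $\tau(i)=\infty$ if no such node reaches height $i$. Clearly $\tau(1)\ge1$.

Suppose a non-root node $x$ reaches height $i+2s$. At that time, some node $u$ at distance $s$ below $x$ has height at least $i+s$. By \eqref{eq:height}, $x$ already had height at least $i$ after the batch in which $u$ was probed. This took at least $\tau(i)$ batches, and $u$ then needed at least $\tau(i)$ more. Thus $\tau(i+2s)\ge2\tau(i)$, and
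\[\tau(h-1)\ge\tau(1+2sR)\ge2^R.\]
No node of depth $1$ can therefore reach height $h-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:col}(ii)]
Suppose $R^4\log S\le\varepsilon\log n$ for a small constant $\varepsilon>0$. Fix a seed and use the strategies of Lemma~\ref{lem:batch}. They have $\ln Q=O(R^2\log S)$, so $K,Q\le n^{1/100}$. Moreover,
\[R^2s^2=O(hR^4\log S+hR^2\log h)=O(\varepsilon h^2)+o(h^2),\]
so the hypothesis of Lemma~\ref{lem:deep} holds.

A child of the root of the decoy tree has no bad coin with probability $p=(1-1/h)^h\ge1/4$. In that case its subtree is again a decoy tree. Otherwise its subtree is finite, and we call a sample of this conditional distribution a \emph{stub}.

Build a graph $G'$ by keeping each edge of $G$ with probability $p$. For every discarded edge, join each of its endpoints to the root of an independent stub. Label $G'$ randomly and color $V$ by the runs. By Lemma~\ref{lem:mono}, there is an edge $uv$ that, conditioned on being kept, is monochromatic with probability at least $1/(32q)$.

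Under this conditioning, let $T$ be the subtree of $G'$ on the nodes within distance $h$ of $u$ or $v$. It is distributed as two independent decoy trees, truncated at depth $h$, whose roots are joined by an edge. This distribution does not depend on the seed, and $T$ has at most $n^{1/100}$ nodes.

The labels can be drawn in advance, independently of the coins. So Lemma~\ref{lem:deep} applies to each of the two runs on each of the two sides of $T$. Except with probability $4/h$, neither run probes a node of depth $h$, and then both runs are the same on $T$ as on $G'$. Except with probability $O((Q'+n^{1/100})^2/n)=o(1)$, the labels of $T$ are distinct and Observation~\ref{obs:real} applies to both runs on $T$.

So for every seed, the algorithm colors $T$ improperly with probability at least $1/(32q)-o(1)$. Lemma~\ref{lem:amp} gives a contradiction.
\end{proof}

\section{Upper Bounds}\label{sec:up}

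In this section every node has its own machine. We begin with the standard algorithm that matches our $\Omega(\log_S n)$ bounds.

\begin{observation}\label{obs:upper}
If $S$ exceeds a constant depending on $\Delta$, an $H$-decomposition with $O(\log n)$ layers and a $3$-coloring can be computed deterministically in $O(\log_S n+\log\log S)$ rounds.
\end{observation}
\begin{proof}
Both tasks have $O(\log n)$-round \local algorithms in which a node stores $O(1)$ words \cite{BE10}. For a small constant $c$, collect the balls of radius $\lceil c\log S\rceil$ by graph exponentiation \cite{LW10}. Afterwards, one exchange of states within the balls simulates that many \local rounds.
\end{proof}

The rest of the section proves Theorem~\ref{thm:up}. We may assume $\Delta\ge3$.

\subparagraph*{High Level Overview.}
Each node $v$ pays an amount $x_{vu}\ge0$ for each incident edge $vu$. Its \emph{load} is $\ell_v=\sum_ux_{vu}$. We want every edge to be paid for and every load to be close to $1$. As in multiplicative-weights algorithms for orientation \cite{BGM14}, the payments are determined by node weights. One step lowers the load bound on all but a tiny part of each tree, and that part is cut off and tries again. We also cut edges to keep the weights in a tree comparable, which prevents random walks from crowding at one machine. Cut positions are averaged over, as in low-diameter decompositions \cite{LS93}.

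\begin{lemma}\label{lem:round}
Given payments with $x_{vu}+x_{uv}\ge1$ on every edge and all loads at most $1.1$, a forest can be $3$-colored in $O(\log^*n)$ rounds.
\end{lemma}
\begin{proof}
Orient each edge away from an endpoint that pays at least $1/2$. All out-degrees are at most $2$. Call a node a \emph{fork} if its out-degree is $2$, and \emph{marked} if it is an out-neighbor of a fork. A fork pays at most $0.6$ for an edge, so a marked node pays at least $0.4$ for an incoming edge and is not a fork. It pays at most $0.7$ for an outgoing edge. The head of that edge then pays at least $0.3$ and is not a fork either.

The non-forks induce a rooted forest. Color it with three colors so that siblings have equal colors, which takes $O(\log^*n)$ rounds \cite{GPS88}. Each fork now takes a color not used by its two out-neighbors. An in-neighbor of a fork is neither a fork nor marked, so its other neighbors are its children. It takes a color different from that of the fork and from the common color of its children. Marked nodes and these children are not recolored, so the result is proper.
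\end{proof}

\subsection{Weights and Loads}

Let $\gamma=0.99$ and $\eta=1/(100\Delta)$, and define
\[f(t)=\frac{t}{(1+t^\gamma)^{1/\gamma}}+\eta\,t^{(1-\gamma)/2}.\]
The first term has derivative $(1+t^\gamma)^{-1-1/\gamma}$. So $f$ is increasing and concave, with $f(0)=0$. Given weights $y_v>0$, set
\[x_{vu}=f(y_u/y_v),\qquad a_{vu}=(y_u/y_v)\,f'(y_u/y_v),\qquad \pi_v=y_v^{1-\gamma}.\]
Concavity gives $a_{vu}\le x_{vu}$. Writing $Y=y_u^\gamma+y_v^\gamma$, direct calculation gives
\begin{align}
x_{vu}+x_{uv}&\ge(y_u+y_v)\,Y^{-1/\gamma}\ge2^{1-1/\gamma}\ge0.99,\label{eq:cover}\\
\pi_vx_{vu}+\pi_ux_{uv}&=\pi_u\pi_vY^{1-1/\gamma}+2\eta\sqrt{\pi_u\pi_v}\le\min(\pi_u,\pi_v)+\eta(\pi_u+\pi_v),\label{eq:min}\\
\pi_va_{vu}&=y_uy_vY^{-1-1/\gamma}+\tfrac12\eta(1-\gamma)\sqrt{\pi_u\pi_v}=\pi_ua_{uv}.\label{eq:sym}
\end{align}
Suppose both ends of an edge have load at most $\Delta$. Since $f$ is unbounded, $y_u/y_v$ then lies between two positive constants, and so do $\pi_u/\pi_v$ and $a_{vu}$.

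Let $r=\lfloor c\ln S\rfloor$ for a sufficiently small constant $c$. Let $w$ be the least power of two with $w\ge\sqrt{r\ln n}$, and let $\lambda=r/w\le\sqrt c$.

Consider a tree $T$ with weights in $[1,e^r]$ and loads at most $\theta$, where $1.03<\theta\le\Delta$. Define a matrix $M$ on its nodes by
\[(M\phi)_v=\phi_v+\frac1{4\Delta}\Big(\sum_ua_{vu}(\phi_u-\phi_v)+(\ell_v-\theta+\lambda)\phi_v\Big).\]
The matrix is nonnegative, and its row sums $\kappa_v$ lie in $[3/4,1+\lambda]$. By \eqref{eq:sym}, it is self-adjoint for the norm $\|\phi\|^2=\sum_v\pi_v\phi_v^2$. With $\mathbf1$ the all-ones vector, let
\[g=\sum_{t=0}^{w-1}M^t\mathbf1\qquad\text{and}\qquad z=M^w\mathbf1.\]

\begin{lemma}\label{lem:progress}
There is a constant $c_1>0$, depending only on $\Delta$, such that the following hold.
\begin{enumerate}
\item At most $e^{-c_1w}|V(T)|$ nodes are within distance $r$ of a node $v$ with $z_v\ge1/2$.
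\item If every weight $y_u$ is multiplied by $g_u$, then every node $v$ with $z_v\le1$ has load at most $\theta-\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of 1.]
Let $\|\phi\|=1$, and let $\mathcal E=\sum_{uv\in T}\pi_va_{vu}(\phi_u-\phi_v)^2$. We have
\[\sum_v\pi_v\ell_v\phi_v^2\le\sum_{uv\in T}(\pi_vx_{vu}+\pi_ux_{uv})\big(\min(\phi_u^2,\phi_v^2)+|\phi_u^2-\phi_v^2|\big).\]
Root $T$ and assign each edge to its child endpoint. By \eqref{eq:min}, the terms with the minimum sum to at most $1+\eta\Delta=1.01$. The other terms sum to $O(\sqrt{\mathcal E})$ by Cauchy--Schwarz. Hence
\[\sum_v\pi_v\ell_v\phi_v^2-\mathcal E\le\min\big(\theta,\,1.01+O(\sqrt{\mathcal E})\big)-\mathcal E\le\theta-c_0\]
for a constant $c_0>0$ that depends only on $\Delta$.

Choose $c$ so that $\lambda\le c_0/2$. Then all eigenvalues of $M$ are at most $1-c_1$, where $c_1=c_0/(8\Delta)$. They are nonnegative because $M$ is diagonally dominant. Therefore
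\[\sum_vz_v^2\le\|z\|^2\le e^{r-2c_1w}|V(T)|.\]
The number of nodes in question is at most $4\Delta^{r+1}$ times this quantity. Since $r\le\sqrt c\,w$, the claim follows for small $c$.
\end{proof}
\begin{proof}[Proof of 2.]
We have $Mg=g-\mathbf1+z$, so $(Mg)_v\le g_v$. By concavity of $f$, the new load of $v$ is at most
\[\ell_v+\sum_ua_{vu}\Big(\frac{g_u}{g_v}-1\Big)=\theta-\lambda+4\Delta\Big(\frac{(Mg)_v}{g_v}-1\Big)\le\theta-\lambda.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:walks}
In $O(\log w)$ rounds, the nodes can compute estimates $\hat g_v,\hat z_v$ that all have additive error at most $e^{-r/4}$, with probability $1-n^{-\omega(1)}$. Each machine uses $e^{O(r)}$ words, whatever the random choices.
\end{lemma}
\begin{proof}
Let $X_0=v,X_1,\dots$ be the random walk with transition probabilities $P(v,u)=M(v,u)/\kappa_v$. Then $(M^t\mathbf1)_v=\mathbb E\prod_{j<t}\kappa_{X_j}$, and the product is at most $e^r$ for $t\le w$. One walk of length $w$ thus gives unbiased estimates of $g_v$ and $z_v$ in $[0,we^r]$. The walk is reversible with respect to $\pi_v\kappa_v$, so
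\begin{equation}\label{eq:cong}
\sum_vP^t(v,u)\le3e^r\qquad\text{for all $u$ and $t$.}
\end{equation}

We sample walks by doubling, as in \cite{LMOS20}. Every node independently chooses a transition for each time $0,\dots,w-1$. For a dyadic time interval $I$, the \emph{bundle} of $u$ is the set of nodes whose walk over $I$ ends at $u$. We maintain that $u$ knows its bundle and that the members know $u$. For each member, both ends also know the product of the row sums along its walk and the sum of the prefix products.

To join two adjacent intervals, each node sends its bundle for the first interval to its endpoint for the second. The endpoint combines the data and informs the members. Any bundle with more than $e^{4r}$ members is discarded, along with all walks that depend on it. This enforces the space bound.

Condition on the whole walk from $v$. Until another walk first meets it, that walk uses only unconditioned choices. Summing \eqref{eq:cong} over the meeting times, each bundle that the walk from $v$ belongs to has expected size at most $3(w+1)e^r$. There are fewer than $2w$ such bundles. By Markov's inequality, the walk is discarded with probability at most $e^{-2r}$. Here and below we use that $e^r$ exceeds every power of $\log n$.

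Counting a discarded walk as $0$ introduces a bias of at most $we^{-r}$. Average $\lceil e^{3r}\rceil$ independent repetitions, run in parallel. By Hoeffding's inequality, the average deviates from its mean by more than $e^{-r/3}$ with probability at most $2\exp(-2e^{r/3}/w^2)=n^{-\omega(1)}$. Rounding all numbers to $O(\log n)$ significant bits adds a negligible error.
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
We maintain a subforest of the input in which every component $T$ has a value $\theta$. The invariant is that the weights in $T$ lie in $[1,e^r]$ and that the loads within $T$ are at most $\theta$. Initially all weights are $1$ and $\theta=\Delta$. A component with $\theta\le1.03$ is finished and stays unchanged. A \emph{step} with parameters $\rho,\sigma\in\{0,\dots,r-1\}$ treats every other component as follows.

\begin{enumerate}
\item Compute $\hat g$ and $\hat z$ by Lemma~\ref{lem:walks}.
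\item A node is \emph{delayed} if it is within distance $\rho$ in $T$ of a node $v$ with $\hat z_v>3/4$. Delayed nodes keep their weight and their value $\theta$. Cut all edges between delayed and other nodes.
\item Every other node $v$ multiplies $y_v$ by $\hat g_v$ and lowers $\theta$ by $\lambda/2$. It then computes $k_v=\lfloor(\sigma+\ln y_v)/r\rfloor$. Cut all edges between such nodes with different values $k_v$, and multiply $y_v$ by $e^{\sigma-rk_v}$.
\end{enumerate}

Assume that all estimates are accurate. A node that is not delayed has $z_v\le1$. Since $g\ge\mathbf1$, using $\hat g$ in place of $g$ raises each weight ratio by a factor of at most $1+3e^{-r/4}$. By concavity, the same holds for each load. By Lemma~\ref{lem:progress}, the new load is therefore at most $\theta-\lambda/2$. Cutting edges only lowers loads, and the final rescaling is the same throughout each new component. So the invariant is preserved.

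Each time a node is delayed, its component shrinks by a factor of at least $e^{c_1w}$. Otherwise its value $\theta$ drops by $\lambda/2$. So all components are finished after
\[J=\Big\lceil\frac{\ln n}{c_1w}+\frac{2\Delta}{\lambda}\Big\rceil=O\big(\sqrt{\log_S n}\big)\]
steps. Our assumption on $S$ gives $J\log r=o(r)$.

In one step, a given edge is cut in item~2 for at most one value of $\rho$. It is cut in item~3 for $O(1)$ values of $\sigma$, because the new weights of its endpoints have bounded ratio. After item~1 of each step, we branch over all $r^2$ parameter pairs and continue all branches in parallel. There are $r^{2J}=e^{o(r)}$ final branches, and every edge is cut in an $O(J/r)=o(1)$ fraction of them. With high probability, the estimates are accurate in all branches.

Average the final payments over the branches, with payment $0$ on cut edges. All loads are at most $1.03$. By \eqref{eq:cover}, every edge receives at least $0.98$. Divide the payments by $0.98$ and apply Lemma~\ref{lem:round}.

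For the implementation, collect the balls of radius $r$ once, in $O(\log r)$ rounds. Items~2 and~3 then take $O(1)$ rounds, and item~1 takes $O(\log\log n)$. Whether or not the estimates are accurate, each machine uses $e^{O(r)}$ words, which is at most $S$ for small $c$.
\end{proof}

\section{From Rounds to Probes}\label{sec:sim}

It remains to prove the two simulation lemmas. The difficulty is that a machine also learns from the messages it does not receive. Moreover, the algorithm is defined only on forests, so the relations between degree and decision trees for total functions do not apply directly.

\subsection{Proof of Lemma~\ref{lem:few}}

We adapt the argument of Nisan and Smolensky (see \cite{BW02}). The strategy probes one node at a time, starting with $v$, and gives up if a far probe hits a non-isolated node. As long as it continues, the revealed edges $E_0$ form a tree containing $v$.

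Call a set $A$ of edges between unprobed nodes \emph{admissible} if $E_0\cup A$ is legal. These sets describe exactly the legal inputs that are consistent with the answers so far.

\begin{claim}\label{cl:adm}
A union of node-disjoint admissible sets is admissible.
\end{claim}
\begin{proof}
Each node meets at most one of the sets, so the degree bound holds. Contract the tree $E_0$ to a point. Each set is then a forest, and two of these forests share at most that point. Hence their union has no cycle.
\end{proof}

Encode the colors as unit vectors in $\mathbb R^q$, and write the output of $v$ on $E_0\cup X$ as $\sum_{A\subseteq X}c_A$ for admissible $X$. Let $k$ be the degree of this function. By Lemma~\ref{lem:deg}, $k\le K$. If $k=0$, the output is known.

Otherwise, choose a maximal family of node-disjoint admissible sets $A_1,\dots,A_t$ of size $k$ with nonzero coefficients. In each $A_i$, take a minimal nonempty subset with a nonzero coefficient. Adding this subset to $E_0$ changes the output. By Claim~\ref{cl:adm} and Lemma~\ref{lem:in}, we get $t\le2K^2$.

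Probe the at most $4K^3$ nodes of $A_1,\dots,A_t$. By maximality, every monomial of degree $k$ contains an edge whose presence or absence is now known. So the degree decreases, and at most $K$ such phases are needed. \qed

\subsection{Proof of Lemma~\ref{lem:batch}}

The \emph{default history} of a machine is its history on the empty forest. It is known without any probe.

\begin{claim}\label{cl:W}
For every machine $m$ there is a set $W_m$ of at most $4K^3$ nodes such that $m$ has its default history on every legal forest in which all nodes of $W_m$ are isolated.
\end{claim}
\begin{proof}
The indicator of a non-default history has degree at most $K$. A minimal forest on which it equals $1$ has M\"obius coefficient $1$, and hence at most $K$ edges. Take a maximal node-disjoint family of such minimal forests. By Lemma~\ref{lem:in}, it has at most $2K^2$ members. Let $W_m$ consist of the endpoints of their edges. Every forest with a non-default history contains a minimal one, and that one has an edge at $W_m$.
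\end{proof}

Let $F$ be obtained from the input by deleting a known set of edges. A probe of the input then also answers a probe of $F$. We define a procedure $\textsc{History}_j(m,F)$ that returns the history of $m$ on $F$ after $j$ rounds. For $j=0$, it probes the nodes whose home is $m$. For $j\ge1$, it works as follows.

\begin{enumerate}
\item Probe $W_m$, and let $F'$ be $F$ without the edges at $W_m$. Let $C_0$ be the set of home machines of the endpoints of these edges.
\item For $i=0,\dots,j-1$, call $\textsc{History}_i(m',F)$ and $\textsc{History}_i(m',F')$ for all $m'\in C_i$ in parallel. Let $C_{i+1}$ consist of $C_i$ and all machines to which a member of $C_i$ sends a message in round $i+1$, on $F$ or on $F'$.
\end{enumerate}

By induction on $i$, a machine outside $C_i$ has the same history on $F$ and on $F'$ after $i$ rounds. By Claim~\ref{cl:W}, machine $m$ has its default history on $F'$. So the messages that $m$ receives on $F$ in round $j$ from outside $C_{j-1}$ can be read off its default history. The same is true of its own earlier history if $m\notin C_{j-1}$. Everything else follows from the computed histories of the machines in $C_{j-1}$. The procedure can therefore return the required history.

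By induction, $\textsc{History}_j$ uses at most $1+\sum_{i<j}2^i=2^j$ batches. For the number of probes, note that
\[|C_i|\le2\Delta|W_m|(2S+1)^i\le4K^4.\]
The largest number $Q_j$ of probes made by $\textsc{History}_j$ thus satisfies $Q_0\le K$ and $Q_j\le4K^3+8K^4\sum_{i<j}Q_i$. This gives $Q_j\le(10K^4)^{j+1}$. The strategy for $v$ calls $\textsc{History}_R$ for the home machine of $v$ on the input itself. \qed

\end{document}
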